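\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\prob}[1]{\mbox{\normalfont\scshape #1}}
\newcommand{\Solve}{\prob{Solve}}
\newcommand{\Recover}{\prob{Recover}}
\newcommand{\FindOther}{\prob{FindOther}}
\newcommand{\ZeroRecover}{\prob{ZeroRecover}}
\newcommand{\BiasRecover}{\prob{BiasRecover}}
\newcommand{\Bellman}{\prob{Bellman}}
\newcommand{\Partition}{\prob{Partition}}
\newcommand{\Safe}{\prob{Safe}}
\newcommand{\TO}{\,{\to}\,}
\newcommand{\hG}{\hat{G}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\Disc}{\mathrm{Disc}}
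\DeclareMathOperator*{\opt}{opt}

\title{A single call to strategy recovery solves a Mean-Payoff Game\\ with integer costs, in $O(m+n\log^2(nW))$ additional time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{8pt}
\noindent
In a Mean-Payoff Game (MPG), two players move a token along the edges of a weighted directed graph and compete over the long-run average cost. \emph{Strategy recovery} is the task of computing optimal strategies when the values of the vertices are supplied. Dorfman and Zwick showed that an MPG can be solved using polynomially many calls to strategy recovery, on polynomially larger games, and asked whether one call is enough. MPGs have since been shown to be solvable in polynomial time, with a large exponent. Polynomial time reductions therefore no longer tell us whether knowing the values helps.

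\noindent
We give reductions that are tight up to factors polylogarithmic in $nW$, for games with $n$ vertices, $m$ edges and integer costs of absolute value at most~$W$. From such a game we build, in $O(m+n\log^2(nW))$ time, a \emph{single} game with $O(n\log^2(nW))$ vertices and costs bounded by $(nW)^{O(1)}$, in which all values are~$0$ and an optimal strategy of the minimizer is known. Every positional optimal strategy of the maximizer in the new game contains optimal strategies of both players in the original game. The reduction can also be carried out in logarithmic space. Within the same bounds, solving an MPG reduces to finding \emph{biases} when the values and optimal strategies of \emph{both} players are supplied. Finally, strategy recovery is equivalent to computing winning regions and winning strategies under single-call reductions that use only $O(m)$ arithmetic operations, whatever the size of the costs.
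\end{abstract}

\section{Introduction}\label{S-intro}

A partial solution of an optimization problem is often enough to finish the job quickly. A maximum flow yields a minimum cut after one graph search, and the values of a discounted game yield optimal strategies after one scan of the edges. Andersson and Miltersen~\cite{AM09} asked whether the values are equally useful in games with a limiting average objective. We study this question for \emph{Mean-Payoff Games (MPGs)} \cite{EM79,GKK88,ZP96}, the deterministic games of this kind.

Dorfman and Zwick~\cite{DZ26} consider four problems. In \Solve, we are given an MPG and have to find its values and optimal strategies of both players. In \Recover, the values are part of the input. In \ZeroRecover, the values are promised to be~$0$. In \FindOther, the input includes an optimal strategy of player~$0$, the minimizer, and the goal is an optimal strategy of player~$1$, the maximizer. They prove that the four problems are equivalent under polynomial time Turing reductions. To solve a game with $n$ vertices and $m$ edges, their reduction makes polynomially many adaptive calls, on product games with up to $\Theta(m^2)$ vertices and $\Theta(nm^2)$ edges. They ask whether there is a Karp reduction, i.e., one that makes a single call. An earlier Turing equivalence of Mamino~\cite{Mamino} concerns stochastic games, and its proof uses random moves.

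The setting has changed since then. OpenAI obtained a strongly polynomial algorithm for MPGs; see Comin~\cite{Comin26} for an account. The best explicit strongly polynomial bound that we know of is $O(m+n^{58.70})$ arithmetic operations, derived in~\cite{Comin26} from a search algorithm of Hajiaghayi and Mittal. Thus the four problems are now equivalent under polynomial time Karp reductions for an uninformative reason: the reduction has time to solve the game by itself. The original question, whether the values \emph{help}, is not settled by any of these results. They do not exclude, for example, that \Recover\ takes linear time while \Solve\ needs cubic time.

We exclude such a gap. Our result also covers three more problems. \Partition\ asks for the set of vertices of nonnegative value, with a strategy of player~$1$ that secures a nonnegative outcome from these vertices and a strategy of player~$0$ that secures a negative outcome from all the others. \Bellman\ asks for \emph{gains} and \emph{biases} that solve the Lexicographic Bellman Equations of the game. (See Section~\ref{S-MPG}.) These give the values, optimal strategies, and an optimality certificate that can be checked in linear time. \BiasRecover\ asks for the same output when the values and optimal strategies of both players are supplied. Throughout the paper, costs are integers of absolute value at most~$W$, where $W\ge2$, and the strategies sought are positional.

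\begin{theorem}\label{T-main}
For MPGs with integer costs, each of the problems \Solve, \Recover, \FindOther, \ZeroRecover, \Partition, \Bellman\ and \BiasRecover\ reduces to each of the others by a Karp reduction that runs in $O(m+n\log^2(nW))$ time. The game produced has $O(n\log^2(nW))$ vertices, $O(m+n\log^2(nW))$ edges, and integer costs of absolute value $(nW)^{O(1)}$. The reductions can also be implemented in logarithmic space.
\end{theorem}

In particular, if one of the seven problems can be solved in $m^{\alpha}n^{\gamma}\log^{O(1)}(nW)$ time, where $\alpha\ge1$ and $\gamma\ge0$, then so can all of them, with the same $\alpha$ and~$\gamma$. The reductions take linear time when $m\ge n\log^2(nW)$, and they do not use any algorithm for MPGs.

The presence of \BiasRecover\ in the list strengthens another conclusion of~\cite{DZ26}. It is shown there that one optimal strategy does not reveal the other. We find that the two together do not reveal the biases.

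For three of the problems we remove the logarithmic factors, and with them the dependence of the running time on~$W$.

\begin{theorem}\label{T-linear}
For MPGs with integer costs, \Partition, \Recover\ and \ZeroRecover\ are equivalent under Karp reductions that run in $O(m)$ time and produce games with $O(n)$ vertices, $O(m)$ edges, and integer costs of absolute value $n^{O(1)}W$. Each of them also reduces, within these bounds, to each of the other four problems.
\end{theorem}

Strategy recovery thus has the complexity of the classical threshold problem. We deduce that \Solve\ can alternatively be reduced to $O(\log(nW))$ calls to \ZeroRecover\ on games with $O(n)$ vertices and $O(m)$ edges, and that strategy recovery has no NC algorithm unless $\mathrm{P}=\mathrm{NC}$. The construction applies to parity games as well, where it turns a Turing reduction of Friedmann (see \cite[Section~1]{DZ26}) into a linear time Karp reduction.

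\subsection*{Paper organization}

Section~\ref{S-MPG} fixes the notation and states the background facts. Section~\ref{S-overview} outlines the reductions and the origins of their ingredients. Section~\ref{S-transform} presents the building blocks. Sections~\ref{S-main} and~\ref{S-escape} prove Theorem~\ref{T-main}, by reductions to and from an auxiliary problem called \Safe. Section~\ref{S-linear} proves Theorem~\ref{T-linear} and its consequences. Section~\ref{S-examples} has two examples, and Section~\ref{S-concl} lists open problems.

\section{Mean-Payoff Games}\label{S-MPG}

\begin{definition}[MPGs]
An MPG $G=(V,V_0,V_1,E,c)$ consists of a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, a partition of $V$ into the vertices $V_0$ of player~$0$ and the vertices $V_1$ of player~$1$, and costs $c:E\to\ZZ$. A \emph{play} is an infinite walk in which each edge is selected by the owner of its tail. If its edges have costs $c_0,c_1,\ldots$, its \emph{outcome} is $\limsup_{N\to\infty}\frac1N\sum_{i<N}c_i$. Player~$0$ minimizes the outcome and player~$1$ maximizes it.
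\end{definition}

A (positional) \emph{strategy} $\sigma_i$ of player~$i$ selects an outgoing edge at every vertex of~$V_i$. The graph $G^{\sigma_i}$ consists of the selected edges and of all edges that leave $V_{1-i}$. Cycles are always simple, so a cycle mean is a fraction with denominator at most~$n$, and distinct cycle means are at least $1/n^2$ apart. The smallest outcome that player~$0$ can obtain from $u$ against $\sigma_1$ is the smallest mean of a cycle reachable from $u$ in $G^{\sigma_1}$. We say that $\sigma_1$ \emph{secures} this outcome from~$u$. Symmetrically, $\sigma_0$ secures the largest mean of a cycle reachable from $u$ in $G^{\sigma_0}$.

\begin{theorem}[\cite{EM79,GKK88}]\label{T-det}
Every MPG has strategies $\sigma_0$ and $\sigma_1$ that secure the same outcome from each vertex~$u$. This outcome is the \emph{value} $val_G(u)$.
\end{theorem}

A strategy is \emph{optimal} if it secures the value from every vertex. The value of a vertex of $V_0$ is the minimum of the values of its successors, and that of a vertex of $V_1$ is their maximum. Optimal strategies select only edges whose endpoints have equal values. (See \cite[Lemma~2.11]{DZ26}.)

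We write $\opt_{u\TO v}$ for the minimum over the edges leaving $u$ if $u\in V_0$, and for the maximum over these edges if $u\in V_1$. Pairs are compared lexicographically. The \emph{Lexicographic Bellman Equations}, in the gains $g$ and the biases~$b$, are
\begin{equation}\label{E-bellman}
(g(u),b(u)) \;=\; \opt_{u\TO v}\ \bigl(g(v),\ c(u\TO v)-g(v)+b(v)\bigr)\;,\qquad u\in V\;.
\end{equation}

\begin{theorem}[see {\cite[Theorem 2.12]{DZ26}}]\label{T-bellman}
The equations~\eqref{E-bellman} have a solution. Every solution has $g=val_G$, and strategies that select edges attaining the optimum in~\eqref{E-bellman} are optimal.
\end{theorem}

\begin{definition}[Safe strategies and potentials]
A strategy $\tau$ of player~$1$ is \emph{safe} if $G^\tau$ has no cycle of negative cost. A function $\pi:V\to\RR$ is a \emph{potential for $\tau$} if $\pi(u)\le c(u\TO v)+\pi(v)$ for every edge of $G^\tau$. It is a \emph{potential for $G$} if every vertex $u$ satisfies
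\begin{equation}\label{E-pot}
\pi(u)\;\le\;\opt_{u\TO v}\ \bigl(c(u\TO v)+\pi(v)\bigr)\;.
\end{equation}
\end{definition}

Potentials, unlike biases, only have to satisfy inequalities. A potential for a strategy is also a potential for the game, and adding a constant to a potential gives a potential.

\begin{lemma}\label{L-pot}
Every safe strategy has a potential. Conversely, if $\pi$ is a potential for $G$, then a strategy of player~$1$ that selects edges attaining the maximum in~\eqref{E-pot} is safe.
\end{lemma}

\begin{proof}
If $\tau$ is safe, let $\pi(u)$ be the least cost of a finite, possibly empty, walk from $u$ in $G^\tau$. For the converse, $\pi$ is a potential for the selected strategy. Summing its inequalities around a cycle shows that the cycle is nonnegative.
\end{proof}

We also need a quantitative form of the classical expansion of discounted costs in terms of gains and biases. (See, e.g., Puterman~\cite{Puterman}.) Fix strategies $\sigma_0,\sigma_1$ and a vertex~$u$. The resulting play follows a path of $p\ge0$ edges and then repeats a cycle of length $\ell=\ell_u$, where $p+\ell\le n$. Let $c_0,c_1,\ldots$ be its costs. Let $g(u)$ be the mean of the cycle, and put
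\[ A_i=\sum_{j=0}^{i}(c_j-g(u))\;,\qquad b(u)=\frac1\ell\sum_{i=p}^{p+\ell-1}A_i\;. \]
We call $g$ and $b$ the \emph{gains and biases of the pair} $(\sigma_0,\sigma_1)$.

\begin{lemma}\label{L-pair}
The gains and biases of any pair of strategies have the following properties.
\begin{enumerate}
\item[(i)] $\ell_u\,g(u)$ and $\ell_u^2\,b(u)$ are integers, $|g(u)|\le W$, and $|b(u)|\le 2nW$.
\item[(ii)] If the pair selects $u\TO v$, then $g(u)=g(v)$ and $b(u)=c(u\TO v)-g(v)+b(v)$.
\item[(iii)] If $0<\eps<1$ and $y(u)=\sum_{i\ge0}(1-\eps)^ic_i$, then $|y(u)-g(u)/\eps-b(u)|\le 4\eps n^2W$.
\item[(iv)] $g$ and $b$ can be computed in $O(n)$ time, and also in logarithmic space.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $A_{i+\ell}=A_i$ for $i\ge p$. So every $A_i$ equals a sum of at most $n$ terms $c_j-g(u)$, and $|A_i|\le2nW$. Also, $\ell A_i$ is an integer. This gives~(i). By periodicity, $b(u)$ is the limiting average of the~$A_i$. Removing the first edge of the play shifts this sequence by one position and subtracts $c_0-g(u)$ from each term, which gives~(ii).

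For (iii), let $\beta=1-\eps$ and $B_i=\sum_{j=0}^i(A_j-b(u))$. Again $B_{i+\ell}=B_i$ for $i\ge p$, so $|B_i|\le4n^2W$. Applying the identity $\sum_i\beta^ia_i=\eps\sum_i\beta^i(a_0+\dots+a_i)$ twice, we get
\[ y(u)-\frac{g(u)}{\eps}\;=\;\eps\sum_{i\ge0}\beta^iA_i\;=\;b(u)+\eps^2\sum_{i\ge0}\beta^iB_i\;. \]
The last term has absolute value at most $4\eps n^2W$.

For (iv), evaluate the definition at one vertex of each cycle of selected edges, and propagate backwards using~(ii). In logarithmic space, evaluate the definition separately at each vertex. This only requires following selected edges and computing iterated sums of integers.
\end{proof}

A \emph{Karp reduction} between two search problems is a pair of maps. The first turns a legal instance of one problem into a legal instance of the other. The second, which may also read the original instance, turns \emph{any} correct answer to the new instance into a correct answer to the original one. Our time and space bounds cover both maps. Time counts arithmetic operations and comparisons. The numbers in the instances that we build, and in the answers that we return, have $O(\log(nW))$ bits. Values and biases are written as fractions in lowest terms.

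\section{Overview}\label{S-overview}

All our reductions pass through one auxiliary problem:
\begin{quote}
\Safe: given an MPG in which player~$1$ is promised to have a safe strategy, find one.
\end{quote}
An answer to \Bellman\ answers all seven problems, by Theorem~\ref{T-bellman}. Hence, it is enough to establish, for each of the seven problems~$\mathrm{X}$, the reductions
\[ \Bellman\ \longrightarrow\ \Safe\ \longrightarrow\ \mathrm{X}\;. \]

The first reduction is the main one. A safe strategy only has to be good enough, and we need a game in which nothing short of optimal is good enough. We take a copy of $G$ and a copy of its negation $-G$, so that a strategy of player~$1$ specifies strategies of both players in~$G$. Suppose that the two copies could be discounted. A potential on the first copy would then bound the discounted values of $G$ from below, and a potential on the second copy, with its sign changed, would bound them from above. Requiring the \emph{average} of the two potentials at each vertex to be nonnegative would force the bounds to meet.

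Both the discounting and this last requirement call for averages, whereas the inequalities~\eqref{E-pot} offer only minima, maxima and additive constants. We use the map
\[ (x,y)\ \longmapsto\ (\max\{x,y\}-d,\ \min\{x,y\}+d)\;. \]
It preserves the sum, and for a suitable $d$ it halves the available bound on $|x-y|$. A logarithmic number of such steps brings both numbers close to their average. No product of games is needed, which is why the construction is small and why the strategies can simply be read off.

Several ingredients come from earlier work. Mamino~\cite{Mamino} simulates discounting by random resets, joins a game to its negation by random moves, and obtains optimal strategies by restriction. Section~\ref{S-main} can be viewed as a deterministic counterpart of his construction that treats all starting vertices at once. The use of a discount factor close to~$1$, and the simulation of a biased coin by a chain of fair ones, appear in Zwick and Paterson~\cite{ZP96}. Gaining one bit of accuracy per reflection is familiar from the polyhedral approximations of Ben-Tal and Nemirovski~\cite{BN01}. The reductions from \Safe\ build on the escape edges of~\cite{DZ26}, which go back to Bj\"orklund and Vorobyov~\cite{BV07}. The resignation edges of Section~\ref{S-linear} are a variant of the costly jump edges of~\cite{DZ26}.

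\section{Game transformations}\label{S-transform}

\subsection{Negating a game and removing zero cycles}

The \emph{negation} of $G$ is the game $-G=(V,V_1,V_0,E,-c)$. Its values are $-val_G$, and the strategies of player~$1$ in $-G$ are those of player~$0$ in~$G$. When a construction contains both games, we denote the copies of a vertex $v$ by $v^+$ and~$v^-$. Thus $v^+$ has the same owner as $v$, and $v^-$ has the other owner. We identify the signs $+,-$ with $1,-1$.

For a game $G$ with $n$ vertices, let $G'$ be the same game with the costs $c'=(n+1)c+1$.

\begin{lemma}\label{L-strict}
A cycle that is nonnegative in $G$ is positive in $G'$. A cycle that is negative in $G$ is negative in~$G'$. In particular, $G$ and $G'$ have the same safe strategies, and no value of $G'$ is~$0$.
\end{lemma}

\begin{proof}
For a cycle $C$ we have $c'(C)=(n+1)c(C)+|C|$, where $c(C)\in\ZZ$ and $1\le|C|\le n$.
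\end{proof}

\subsection{Averaging two vertices}

Let $a$ and $a'$ be distinct vertices and let $r\ge1$. The gadget $\Avg_r(a,a')$ has $2r+1$ new vertices. The vertices $p_1,\ldots,p_r$ belong to player~$1$. The vertices $q_1,\ldots,q_r$ and the \emph{output}~$o$ belong to player~$0$. With $p_0=a$, $q_0=a'$ and $d_i=2^{r-i}$, the edges are
\[
\begin{array}{lll}
p_i\TO p_{i-1}\,,\ \ p_i\TO q_{i-1} & \text{of cost } -d_i\,, & 1\le i\le r\,,\\[2pt]
q_i\TO p_{i-1}\,,\ \ q_i\TO q_{i-1} & \text{of cost } d_i\,, & 1\le i\le r\,,\\[2pt]
o\TO p_r\,,\ \ o\TO q_r & \text{of cost } 1\,.
\end{array}
\]
When the gadget is placed in a game, its new vertices have no other outgoing edges.

\begin{lemma}\label{L-avg}
\begin{enumerate}
\item[(i)] Every potential $\pi$ for a game containing $\Avg_r(a,a')$ satisfies
\[ \pi(o)\le\tfrac12(\pi(a)+\pi(a'))+1\;. \]
\item[(ii)] Any real numbers $\pi(a),\pi(a')$ with $|\pi(a)-\pi(a')|\le2^{r+1}$ can be extended to the new vertices so that \eqref{E-pot} holds at each new vertex and $\pi(o)=\frac12(\pi(a)+\pi(a'))$.
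\end{enumerate}
\end{lemma}

\begin{proof}
At the new vertices, \eqref{E-pot} reads
\begin{align}
\pi(p_i)&\le\max\{\pi(p_{i-1}),\pi(q_{i-1})\}-d_i\;,\label{E-p}\\
\pi(q_i)&\le\min\{\pi(p_{i-1}),\pi(q_{i-1})\}+d_i\;,\label{E-q}\\
\pi(o)&\le\min\{\pi(p_r),\pi(q_r)\}+1\;.\label{E-o}
\end{align}
Adding \eqref{E-p} and \eqref{E-q} shows that $\pi(p_i)+\pi(q_i)$ is nonincreasing in~$i$. The minimum of two numbers is at most their average, so \eqref{E-o} gives~(i).

For (ii), define $\pi(p_i)$ and $\pi(q_i)$ by equality in \eqref{E-p} and~\eqref{E-q}. Their sum is then independent of~$i$. The gaps $\delta_i=|\pi(p_i)-\pi(q_i)|$ satisfy $\delta_i=|\delta_{i-1}-2d_i|$. Thus $\delta_{i-1}\le4d_i$ implies $\delta_i\le2d_i$. As $\delta_0\le2^{r+1}=4d_1$, induction gives $\delta_r\le2$. The smaller of $\pi(p_r)$ and $\pi(q_r)$ is therefore at least $\frac12(\pi(a)+\pi(a'))-1$, and \eqref{E-o} holds for the stated value of $\pi(o)$.
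\end{proof}

Part (i) makes no assumption on the range of~$\pi$. This matters, as we have no control over the strategy that an oracle returns.

\subsection{Discounting a vertex}

Let $a$ and $h$ be distinct vertices. The gadget $\Disc_{k,r}(a,h)$ is a chain of $k$ averaging gadgets. We let $z_0=h$ and, for $1\le j\le k$, let $z_j$ be the output of a new copy of $\Avg_r(a,z_{j-1})$. The output of the chain is~$z_k$.

\begin{lemma}\label{L-disc}
\begin{enumerate}
\item[(i)] Every potential $\pi$ with $\pi(h)=0$ for a game containing $\Disc_{k,r}(a,h)$ satisfies $\pi(z_k)\le(1-2^{-k})\pi(a)+2$.
\item[(ii)] If $\pi(h)=0$ and $|\pi(a)|\le2^{r+1}$, then $\pi$ can be extended to the new vertices so that \eqref{E-pot} holds at each new vertex and $\pi(z_k)=(1-2^{-k})\pi(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $t_j=(1-2^{-j})\pi(a)$ satisfy $t_0=0$ and $t_j=\frac12(\pi(a)+t_{j-1})$. If $\pi(z_{j-1})\le t_{j-1}+2$, then Lemma~\ref{L-avg}(i) gives $\pi(z_j)\le\frac12(\pi(a)+t_{j-1}+2)+1=t_j+2$. This proves~(i). Since $|\pi(a)-t_{j-1}|\le|\pi(a)|$, Lemma~\ref{L-avg}(ii) allows us to set $\pi(z_j)=t_j$ for $j=1,\ldots,k$ in turn. This proves~(ii).
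\end{proof}

\section{Reducing \Bellman\ to \Safe}\label{S-main}

Given an MPG $G$, let
\[ k=\lceil\log_2(32n^6W)\rceil\;,\qquad \eps=2^{-k}\;,\qquad\beta=1-\eps\;,\qquad r=4k\;. \]
The game $\hG$ has a \emph{hub} $h$, owned by player~$0$, and the vertices $v^+$ and $v^-$ for every $v\in V$. We add to them:
\begin{enumerate}
\item For every $v\in V$ and sign $s$, a gadget $\Disc_{k,r}(v^s,h)$, whose output is called $z^s_v$.
\item For every edge $u\TO v$ of $G$ and sign $s$, an edge $u^s\TO z^s_v$ of cost $s\,\eps^{-2}c(u\TO v)$.
\item For every $v\in V$, a gadget $\Avg_r(v^+,v^-)$, whose output is called $w_v$, and an edge $h\TO w_v$ of cost~$0$.
\end{enumerate}
There are $n(2k+1)$ averaging gadgets, each with $8k+1$ vertices of out-degree two. So $\hG$ has $O(nk^2)$ vertices and $2m+O(nk^2)$ edges. Its costs are integers of absolute value at most $2^{4k}\le(64n^6W)^4$.

A strategy $\tau$ of player~$1$ in $\hG$ \emph{induces} a pair of strategies in~$G$:
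\[
\begin{array}{lll}
\sigma_1(u)=(u\TO v) & \text{if } \tau(u^+)=(u^+\TO z_v^+)\,, & \text{for } u\in V_1\,,\\[2pt]
\sigma_0(u)=(u\TO v) & \text{if } \tau(u^-)=(u^-\TO z_v^-)\,, & \text{for } u\in V_0\,.
\end{array}
\]

\subsection{Keeping the promise}

\begin{lemma}\label{L-complete}
Player~$1$ has a safe strategy in $\hG$.
\end{lemma}

\begin{proof}
Consider the discounted equations of~$G$,
\begin{equation}\label{E-disc}
x(u)\;=\;\opt_{u\TO v}\ \bigl(\eps^{-2}c(u\TO v)+\beta x(v)\bigr)\;,\qquad u\in V\;.
\end{equation}
The right-hand side is a $\beta$-contraction in the maximum norm, so there is a solution~$x$. It satisfies $\|x\|_\infty\le\eps^{-2}W+\beta\|x\|_\infty$, and hence $\|x\|_\infty\le\eps^{-3}W\le2^r$.

Set $\pi(h)=0$ and $\pi(v^s)=s\,x(v)$. The range conditions of Lemmas~\ref{L-avg}(ii) and~\ref{L-disc}(ii) hold. We can thus extend $\pi$ to all the gadgets, so that \eqref{E-pot} holds at their new vertices, $\pi(z_v^s)=s\beta x(v)$, and $\pi(w_v)=0$. At the hub, both sides of \eqref{E-pot} are~$0$. At $u^+$, \eqref{E-pot} holds with equality by~\eqref{E-disc}. The same is true at $u^-$, since negating \eqref{E-disc} exchanges minimum and maximum. So $\pi$ is a potential for $\hG$, and Lemma~\ref{L-pot} applies.
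\end{proof}

The vector $x$ is used only in this proof. The reduction never computes it.

\subsection{Reading off the solution}

Let $\tau$ be an arbitrary safe strategy in $\hG$, and let $(\sigma_0,\sigma_1)$ be the induced pair. Let $y(u)=\sum_{i\ge0}\beta^ic_i$, where $c_0,c_1,\ldots$ are the costs of the play of this pair from $u$ in~$G$. We first show that, in terms of~$y$, neither player gains much by deviating for one move.

\begin{lemma}\label{L-near}
For every edge $u\TO v$ of $G$,
\begin{align*}
y(u)&\le c(u\TO v)+\beta y(v)+6\eps\qquad\text{if } u\in V_0\;,\\
y(u)&\ge c(u\TO v)+\beta y(v)-6\eps\qquad\text{if } u\in V_1\;.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{L-pot}, $\tau$ has a potential $\pi$, and we may assume that $\pi(h)=0$. Put $f^+(u)=\eps^2\pi(u^+)$ and $f^-(u)=-\eps^2\pi(u^-)$. If $u\TO v$ is an edge of $G^{\sigma_1}$, then $u^+\TO z_v^+$ is an edge of $\hG^\tau$. If it is an edge of $G^{\sigma_0}$, then $u^-\TO z_v^-$ is an edge of $\hG^\tau$. Combining the inequalities of these edges with Lemma~\ref{L-disc}(i), we get
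\begin{align}
f^+(u)&\le c(u\TO v)+\beta f^+(v)+2\eps^2\qquad\text{for every edge $u\TO v$ of } G^{\sigma_1}\;,\label{E-plus}\\
f^-(u)&\ge c(u\TO v)+\beta f^-(v)-2\eps^2\qquad\text{for every edge $u\TO v$ of } G^{\sigma_0}\;.\label{E-minus}
\end{align}
The hub belongs to player~$0$, so Lemma~\ref{L-avg}(i) gives $0\le\pi(w_u)\le\frac12(\pi(u^+)+\pi(u^-))+1$. That is,
\begin{equation}\label{E-hub}
f^-(u)\le f^+(u)+2\eps^2\qquad\text{for every } u\in V\;.
\end{equation}

The play of $(\sigma_0,\sigma_1)$ from $u$ lies in both $G^{\sigma_0}$ and $G^{\sigma_1}$. Iterating \eqref{E-plus} and \eqref{E-minus} along it, and using $\sum_i\beta^i=1/\eps$, yields $f^+(u)\le y(u)+2\eps$ and $f^-(u)\ge y(u)-2\eps$. With \eqref{E-hub} and $2\eps^2\le\eps$, we obtain, for every $u\in V$,
\[ y(u)-3\eps\le f^+(u)\le y(u)+2\eps\;,\qquad y(u)-2\eps\le f^-(u)\le y(u)+3\eps\;. \]
Every edge that leaves $V_0$ belongs to $G^{\sigma_1}$, and substituting the bounds on $f^+$ in \eqref{E-plus} gives the first claim. Every edge that leaves $V_1$ belongs to $G^{\sigma_0}$, and substituting the bounds on $f^-$ in \eqref{E-minus} gives the second.
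\end{proof}

The integrality of the costs now eliminates the error terms.

\begin{lemma}\label{L-sound}
The gains and biases $g,b$ of the induced pair $(\sigma_0,\sigma_1)$ solve the equations~\eqref{E-bellman} of~$G$, and the edges selected by the pair attain the optimum. In particular, $g=val_G$, and $\sigma_0$ and $\sigma_1$ are optimal.
\end{lemma}

\begin{proof}
By Lemma~\ref{L-pair}(ii), the edge selected at $u$ contributes exactly $(g(u),b(u))$ to the right-hand side of~\eqref{E-bellman}. We have to show that no edge $u\TO v$ is better for the owner of~$u$. Let
\[ \Gamma=g(u)-g(v)\;,\qquad \Delta=b(u)-\bigl(c(u\TO v)-g(v)+b(v)\bigr)\;. \]
By Lemma~\ref{L-pair}(i), we have $|\Delta|\le6nW$. Moreover, $\Gamma$ is an integer multiple of $1/(\ell_u\ell_v)$, and $\Delta$ is an integer multiple of $1/(\ell_u\ell_v)^2$. Write $y=g/\eps+b+e$, where $\|e\|_\infty\le4\eps n^2W$ by Lemma~\ref{L-pair}(iii). Then
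\[ y(u)-c(u\TO v)-\beta y(v)\;=\;\Gamma/\eps+\Delta+\eps b(v)+e(u)-\beta e(v)\;. \]

Suppose that $u\in V_0$. By Lemma~\ref{L-near} and the choice of~$\eps$,
\begin{equation}\label{E-round}
\Gamma/\eps+\Delta\;\le\;6\eps+2\eps nW+8\eps n^2W\;\le\;16\eps n^2W\;\le\;\frac1{2n^4}\;.
\end{equation}
If $\Gamma>0$, then $\Gamma\ge1/n^2$, and the left-hand side is at least $32n^4W-6nW>1$, which is impossible. If $\Gamma=0$, then \eqref{E-round} gives $\Delta<1/n^4$, and hence $\Delta\le0$. Thus $(\Gamma,\Delta)\le(0,0)$ lexicographically, as required.

If $u\in V_1$, the second inequality of Lemma~\ref{L-near} gives $\Gamma/\eps+\Delta\ge-1/(2n^4)$. The same argument, applied to $(-\Gamma,-\Delta)$, shows that $(\Gamma,\Delta)\ge(0,0)$. The last sentence of the lemma follows from Theorem~\ref{T-bellman}.
\end{proof}

\section{Reducing \Safe\ to the recovery problems}\label{S-escape}

In this section $H$ is an MPG with $N$ vertices, $M$ edges and costs $c$, in which player~$1$ has a safe strategy.

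\subsection{Letting one player escape}

We obtain $H^\circ$ from $H$ by adding a vertex $t$, whose only outgoing edge is a loop of cost~$0$, and a vertex $v^\circ$ for each vertex $v$ of~$H$. All new vertices belong to player~$0$. Each edge $u\TO v$ is replaced by an edge $u\TO v^\circ$ of the same cost. From $v^\circ$ there are edges of cost~$0$ to $v$ and to~$t$. The strategies of player~$1$ in $H$ and in $H^\circ$ correspond in the obvious way. The next lemma is a variant of \cite[Section~6]{DZ26}.

\begin{lemma}\label{L-escape}
All values of $H^\circ$ are~$0$. Every strategy of player~$0$ that selects all the edges $v^\circ\TO t$ is optimal. A strategy of player~$1$ is optimal in $H^\circ$ if and only if it is safe in~$H$.
\end{lemma}

\begin{proof}
If player~$0$ selects these edges, then every play reaches $t$ and has outcome~$0$. For any strategy $\tau$ of player~$1$, the cycles of $(H^\circ)^\tau$ other than the loop at $t$ are subdivisions of the cycles of $H^\tau$, with the same total costs. So $\tau$ secures a nonnegative outcome from every vertex of $H^\circ$ exactly when it is safe in~$H$. Such a strategy exists, and all three claims follow.
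\end{proof}

\subsection{Letting both players escape}

An instance of \BiasRecover\ must come with optimal strategies of both players. We therefore give player~$1$ an escape too, but make it too expensive to affect the biases.

Let $H'$ be the game of Lemma~\ref{L-strict}, with the costs $c'=(N+1)c+1$. Let $W'=\max_e|c'(e)|$ and $K=NW'+1$. The game $H^\bullet$ has the vertices of $H$ and the vertex $t$ with its loop. For each vertex $v$ of $H$ it also has a vertex $v^\circ$ of player~$0$ and a vertex $v^\bullet$ of player~$1$. Each edge $u\TO v$ of $H$ is replaced by an edge $u\TO v^\circ$ of cost $c'(u\TO v)$. There are edges $v^\circ\TO t$, $v^\circ\TO v^\bullet$ and $v^\bullet\TO v$ of cost~$0$, and edges $v^\bullet\TO t$ of cost~$-K$.

\begin{lemma}\label{L-bias}
All values of $H^\bullet$ are~$0$, and for each player, any strategy that moves to $t$ whenever possible is optimal. If $(g,b)$ solves the equations~\eqref{E-bellman} of $H^\bullet$, then any strategy of player~$1$ in $H$ that selects edges $u\TO v$ maximizing $c'(u\TO v)+b(v^\circ)$ is safe.
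\end{lemma}

\begin{proof}
Either player, by moving to $t$ whenever possible, forces every play to reach~$t$. This proves the first claim. By Theorem~\ref{T-bellman} we have $g=0$, and after adding a constant to $b$ we may assume that $b(t)=0$. Put $x(v)=b(v^\circ)$. For every vertex $u$ of $H$, the equations give
\begin{equation}\label{E-clamp}
x(u)=\min\{0,\max\{-K,b(u)\}\}\;,\qquad b(u)=\opt_{u\TO v}\ \bigl(c'(u\TO v)+x(v)\bigr)\;,
\end{equation}
where $u\TO v$ ranges over the edges of $H$ that leave~$u$.

Let $\tau^*$ be a safe strategy in~$H$. If $x(u)<0$, then $x(u)\ge b(u)$, so some edge $u\TO v$ of $H^{\tau^*}$ satisfies $x(u)\ge c'(u\TO v)+x(v)$. Indeed, we can take a minimizing edge if $u$ belongs to player~$0$, and $\tau^*(u)$ otherwise. Start at any vertex and follow such edges as long as $x$ is negative. No vertex repeats, since otherwise summing the inequalities would give a cycle $C$ of $H^{\tau^*}$ with $c'(C)\le0$, contrary to Lemma~\ref{L-strict}. So a vertex with $x=0$ is reached within $N-1$ steps. It follows that $x(u)\ge-(N-1)W'>-K$ for every~$u$.

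The first equation in \eqref{E-clamp} now implies that $b(u)>-K$, and hence that $x(u)\le b(u)$. By the second equation, $x$ is a potential for~$H'$. Lemmas~\ref{L-pot} and~\ref{L-strict} finish the proof.
\end{proof}

\begin{corollary}\label{C-safe}
\Safe\ has a Karp reduction to each of the seven problems that runs in $O(M)$ time, produces a game with $O(N)$ vertices and $O(M)$ edges, and multiplies the bound on the costs by $O(N^2)$. These reductions can also be implemented in logarithmic space.
\end{corollary}

\begin{proof}
For \Recover, \ZeroRecover\ and \FindOther\ use $H^\circ$, with the zero values or an escape strategy as the additional input. For \BiasRecover\ use $H^\bullet$. For \Solve, \Partition\ and \Bellman\ use $H$ itself. All its values are nonnegative, so the strategy of player~$1$ that the answer provides, directly or through Theorem~\ref{T-bellman}, is safe.
\end{proof}

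\begin{proof}[Proof of Theorem~\ref{T-main}]
Given an instance of one of the problems, with game $G$, build~$\hG$. It is a legal instance of \Safe, by Lemma~\ref{L-complete}. Corollary~\ref{C-safe} turns it into an instance of the target problem, and turns any answer into a safe strategy in~$\hG$. By Lemma~\ref{L-sound}, the induced strategies, with their gains and biases, answer all seven problems for~$G$.

As $k=O(\log(nW))$, the game produced satisfies the stated bounds. It can be written down with a constant number of operations per edge. The gains and biases are found by Lemma~\ref{L-pair}(iv), and putting them in lowest terms takes $O(\log(2n))$ operations each, since their denominators are at most~$n^2$.

As for space, $k$ is at most linear in the input length. A vertex of $\hG$ is thus described by a constant number of indices of logarithmic length, which, together with the edges of $G$, determine its outgoing edges. Up to sign, each cost of $\hG$ is zero, a power of two, or a shifted input cost. Hence $\hG$ can be produced in logarithmic space. So can the output of every other step, and logarithmic space is closed under composition.
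\end{proof}

\section{Reducing \Partition\ to \Safe\ in linear time}\label{S-linear}

If only the signs of the values are needed, no averaging is necessary. We let player~$0$ name a vertex, and let player~$1$ choose which side to play from it. Player~$1$ may also resign and start again, at a price that he cannot afford to pay repeatedly.

Let $G'$ and $c'$ be as in Lemma~\ref{L-strict}, let $W'=\max_e|c'(e)|$, and let $K=nW'+1$. The game $\tG$ has a hub $h$ of player~$0$. For each $v\in V$ it has the copies $v^+$ and $v^-$, and three vertices of player~$1$: a \emph{choice} vertex $v^*$ and two \emph{gates} $\tilde v^+$ and $\tilde v^-$. For each $v\in V$ and sign $s$ there are edges
\[ h\TO v^*\;,\qquad v^*\TO v^s\;,\qquad \tilde v^s\TO v^s \]
of cost~$0$, and a \emph{resignation} edge $\tilde v^s\TO h$ of cost~$-K$. For each edge $u\TO v$ of $G$ and sign $s$ there is an edge $u^s\TO\tilde v^s$ of cost $s\,c'(u\TO v)$. In total, $\tG$ has $5n+1$ vertices and $2m+7n$ edges. As in Section~\ref{S-main}, the choices of player~$1$ at the vertices $u^+$ and $u^-$ induce strategies $\sigma_1$ and $\sigma_0$ in~$G$, respectively.

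\begin{lemma}\label{L-resign1}
Player~$1$ has a safe strategy in $\tG$.
\end{lemma}

\begin{proof}
Let $P^+$ and $P^-$ be the sets of vertices of positive and of negative value in~$G'$. They partition~$V$. Let $\sigma_0$ and $\sigma_1$ be optimal in~$G'$. No edge of $G^{\sigma_1}$ leaves the set $P^+$, and the cycles of $G^{\sigma_1}$ inside $P^+$ have positive $c'$-cost. Likewise, no edge of $G^{\sigma_0}$ leaves $P^-$, and its cycles inside $P^-$ have negative $c'$-cost.

Let $\tau$ follow $\sigma_1$ and $\sigma_0$ in the two copies. At $v^*$ it moves to the copy $v^s$ with $v\in P^s$. At $\tilde v^s$ it resigns exactly when $v\notin P^s$. In $\tG^\tau$, a vertex $u^s$ with $u\notin P^s$ has no incoming edge, and a resigning gate can be entered only from such a vertex. Thus no cycle contains a resignation edge, and consequently no cycle contains the hub or a choice vertex. Every cycle lies in one copy $s$, over vertices of $P^s$, and so has positive cost.
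\end{proof}

\begin{lemma}\label{L-resign2}
Let $\tau$ be safe in $\tG$, let $\sigma_0$ and $\sigma_1$ be the induced strategies, and let $U$ be the set of vertices $v$ with $\tau(v^*)=(v^*\TO v^+)$. In $G$, the strategy $\sigma_1$ secures a nonnegative outcome from every vertex of $U$, and $\sigma_0$ secures a negative outcome from every vertex of $V\setminus U$.
\end{lemma}

\begin{proof}
Suppose that a resigning gate is reachable from $h$ in $\tG^\tau$. A simple path to it enters only one of the copies, so it has at most $n$ edges of nonzero cost. With the resignation edge it forms a cycle of cost at most $nW'-K<0$, a contradiction.

Hence every walk of $G^{\sigma_1}$ that starts in $U$ lifts to a walk of $\tG^\tau$ in the positive copy. Every cycle $C$ reachable from $U$ in $G^{\sigma_1}$ therefore has $c'(C)\ge0$, and so $c(C)\ge0$ by Lemma~\ref{L-strict}. In the same way, every cycle $C$ reachable from $V\setminus U$ in $G^{\sigma_0}$ has $-c'(C)\ge0$, and so $c(C)<0$.
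\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-linear}]
By Corollary~\ref{C-safe}, it suffices to reduce the three problems to \Safe. Lemmas~\ref{L-resign1} and~\ref{L-resign2} do this for \Partition. For \ZeroRecover, take the disjoint union of $G$ and~$-G$. Its safe strategies are exactly the pairs of optimal strategies of~$G$.

For \Recover\ we use \cite[Section~7]{DZ26}. It is proved there that if we keep only the edges whose endpoints have the same value, and subtract this value from their costs, then we get a game with all values~$0$ whose optimal strategies are optimal in~$G$. No edges join different value classes in this game. We may therefore restore integrality by multiplying the costs in each class by the denominator of its value, which is at most~$n$. This reduces \Recover\ to \ZeroRecover\ in $O(m)$ time.
\end{proof}

Combining the theorem with the usual binary search for the values (see, e.g., \cite{BCDGR11}) gives a version of the main reduction with more calls, but on smaller games.

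\begin{corollary}\label{C-turing}
For integer costs, \Solve\ can be answered in $O(m\log(nW))$ time plus $O(\log(nW))$ calls to \ZeroRecover, on games with $O(n)$ vertices, $O(m)$ edges and costs of absolute value $n^{O(1)}W$.
\end{corollary}

\begin{proof}
Let $D$ be the least power of two that exceeds~$W$. After $i$ rounds we know, for each vertex $u$, which of the $2^i$ equal half-open subintervals of $[-D,D)$ contains its value. Call it $I(u)$. In the next round we delete the edges $u\TO v$ with $I(u)\ne I(v)$. The optimal strategies of both players survive, so the values do not change. We subtract the midpoint of $I(u)$ from the cost of each remaining edge $u\TO v$, which lowers the value of every vertex by the midpoint of its interval. After scaling the costs to integers, one call to \Partition\ halves all the intervals.

We stop when the length of the intervals is at most $1/n^2$, so the scaling factors are $O(n^2)$. Each interval $I(u)$ then contains only one fraction with denominator at most $n$, and continued fractions find it in $O(\log(nW))$ operations. A call to \Recover\ supplies the strategies. Theorem~\ref{T-linear} converts all these calls into calls to \ZeroRecover.
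\end{proof}

\begin{corollary}
If one of the seven problems has an NC algorithm, then $\mathrm{P}=\mathrm{NC}$.
\end{corollary}

\begin{proof}
By the logarithmic space reductions, \Partition\ would have one too. Deciding the winner of a reachability game is P-complete~\cite{Imm81}. In such a game, replace the edges leaving each target by a loop of cost~$0$, and give all other edges cost~$-1$. The vertices of nonnegative value are then those from which player~$1$ can force a visit to a target.
\end{proof}

\begin{corollary}
Computing the winning regions and winning strategies of a parity game has a linear time Karp reduction to the following problem: given a parity game that the even player is promised to win from every vertex, find a positional strategy that wins from every vertex.
\end{corollary}

\begin{proof}
Let priorities be nonnegative integers, and let player~$1$ win if the largest priority seen infinitely often is even. Use the graph of~$\tG$. The vertex $v^+$ gets the priority of $v$, and $v^-$ gets this priority plus one. Gates and choice vertices get priority~$0$, and the hub gets an odd priority larger than all others. Call a strategy safe if it allows no cycle whose largest priority is odd. The proof of Lemma~\ref{L-resign1} applies with $P^+$ and $P^-$ the winning regions, and with positional winning strategies in place of optimal ones. The proof of Lemma~\ref{L-resign2} applies because the largest priority of any cycle through the hub is odd.
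\end{proof}

\section{Some examples}\label{S-examples}

Consider $\Avg_3(a,a')$, in which $(d_1,d_2,d_3)=(4,2,1)$. If the two inputs have potentials $13$ and~$2$, then the largest possible potentials of the pairs $(p_i,q_i)$ are
\[ (13,2)\ \mapsto\ (9,6)\ \mapsto\ (7,8)\ \mapsto\ (7,8)\;. \]
The output can have potential up to~$8$, while the average is $7.5$. The inputs $100$ and $0$ are outside the range of Lemma~\ref{L-avg}(ii). They lead to $(93,7)$, so the output is again limited to~$8$, now far below the average. Leaving the range can thus hurt player~$1$, but it cannot help him.

The second example shows that Lemma~\ref{L-sound} asserts more than optimality. Let player~$1$ own three vertices $u,v,t$. Let the edges $u\TO t$, $v\TO t$ and $t\TO t$ have cost~$0$, and let $u\TO v$ have cost~$1$. All values are~$0$, and both choices at $u$ are optimal. Only $u\TO v$ attains the maximum in~\eqref{E-bellman}, so every safe strategy in $\hG$ induces this choice.

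\section{Concluding remarks and open problems}\label{S-concl}

For integer costs, and up to factors polylogarithmic in $nW$, an MPG does not become easier to solve when its values or one optimal strategy are revealed. Its biases do not become easier to find when both optimal strategies are revealed. In each case a single oracle call shows this.

The number of operations in Theorem~\ref{T-main}, unlike that in Theorem~\ref{T-linear}, depends on~$W$. The proof also relies on integrality, so it covers rational costs after scaling, but not arbitrary real costs. Is there a Karp reduction from \Solve\ to \ZeroRecover\ that uses $m\log^{O(1)}n$, or even $O(m)$, operations for all~$W$? By Theorem~\ref{T-linear}, this is the same as asking for such a reduction from \Solve\ to \Partition.

Dorfman and Zwick also note that computing only the values is Turing equivalent to \Solve. That problem is not covered by our theorems. Can optimal strategies of a game be obtained from the \emph{values} of a single game of nearly the same size?

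\end{document}
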